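\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\begin{document}
\title{Obvious Manipulability of $k$-Approval:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Obvious Manipulability of $k$-Approval}
\institute{}
\maketitle

\begin{abstract}
Aziz and Lam (2021) proved that, with $n\geq 3$ voters, $m\geq 3$ outcomes and
a fixed tie-break order, $k$-approval admits an obvious manipulation exactly
when $n\leq \frac{m-2}{m-k}$. We give a short, self-contained proof. We write
the tie-break order over and over and let each disapproval delete one entry, so
that the first surviving entry is the winner. The outcomes that a ballot leaves
possible then form an initial segment of a list, and both directions of the
theorem can be read off from this segment. In the manipulable range, the same
description gives an optimal report and the exact proportion of preferences
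that admit an obvious manipulation.

\keywords{Social choice \and $k$-approval \and obvious manipulation \and
option sets.}
\end{abstract}

\section{Introduction}

A voter in a secret ballot may know nothing about how the others will vote. She
can still work out the best and the worst outcome to which each of her reports
might lead. Troyan and Morrill~\cite{TrMo20} call a misreport an \emph{obvious
manipulation} if it improves one of the two. A rule is \emph{obviously
manipulable (OM)} if it admits such a misreport, and \emph{not obviously
manipulable (NOM)} otherwise.

Aziz and Lam~\cite{AzLa21} brought this notion to voting. They found that many
familiar rules are NOM when there are at least three voters, but that for
$k$-approval the answer depends on the size of the election. With $n\geq 3$
voters, $m\geq 3$ outcomes and a fixed tie-break order, the rule is OM exactly
when $n\leq\frac{m-2}{m-k}$ \cite[Theorem~3]{AzLa21}. This characterization is
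the subject of the present paper.

\paragraph{Contributions}
We derive the whole characterization from one lemma, whose proof has no case
distinction. Write down the $k$ outcomes that a voter approves, in tie-break
order, and then all the outcomes in that order, repeatedly. For $n\geq 3$, the
outcomes that can still win are those among the first $q=(n-1)(m-k)+1$ entries.

The threshold is the point at which this segment becomes long enough to contain
the voter's ballot. If $q\geq k$, the segment consists of her ballot and a part
that she cannot influence, so she does best by approving her favourites. If
$q<k$, her last approval falls outside the segment, so she can spend it on an
outcome she dislikes in order to exclude another. Table~\ref{tab} displays the
two situations. In each, a single argument covers both the best case and the
worst case.

\begin{table}[ht]
\centering
\begin{tabular}{l@{\qquad}l}
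\toprule
\textbf{NOM} ($q\geq k$) & \textbf{OM} ($q<k$)\\
\midrule
The approved outcomes, together & The first $q$ approved outcomes\\
with a set independent of the ballot & in tie-break order\\
\bottomrule
\end{tabular}
\medskip
\caption{Outcomes left possible by one ballot under $k$-approval
($n\geq 3$, fixed tie-break order).}
\label{tab}
\end{table}

\section{Related Work}

The only earlier proof of the characterization that we know of is that of Aziz
and Lam~\cite[Lemmas~2 and~3]{AzLa21}. It obtains manipulability from a
pigeonhole argument. For the converse, it treats the best case and the worst
case separately. The worst case is split according to whether $n(m-k)$ equals
or exceeds $m-1$, and the latter case is split again according to whether the
voter approves her worst truthful outcome. If she does not, the other voters
undo her misreport by exchanging disapprovals, a step that needs additional
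care (Remark~\ref{rem:exchange}). Our proof uses neither these cases nor the
exchange.

Two of our ingredients appear elsewhere in their paper. For $q<k$, the
description of the possible outcomes is in the proof of their Theorem~5. The
preference that we use to exhibit a manipulation is, up to relabelling, the one
in the proof of their Lemma~6. What we add is the repeated list. It gives one
description for all $q$, including the range in which an outcome can win
despite the voter's disapproval.

The set of outcomes that a report leaves possible is an \emph{option set} in
the sense of Barber\`a and Peleg~\cite{BaPe90}. Arribillaga and
Bonifacio~\cite{ArBo24} used option sets to characterize NOM among onto
tops-only rules. They deduce NOM from the fact that each option set is the
reported top together with a fixed set, and our final step for $q\geq k$ has
the same form. More recent papers study strengthenings of NOM for
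groups~\cite{ABF26} and of its worst case condition~\cite{Iked26}.

Deleting outcomes, or copies of them, from a list is familiar from voting by
veto~\cite{Muel78,Moul83}. Deciding whether the remaining voters can elect a
given outcome is the coalitional manipulation problem, which has been
approached through greedy algorithms~\cite{ZPR09} and scheduling~\cite{XCP10}.
Our cyclic distribution of disapprovals is a standard device of this kind, akin
to McNaughton's wrap-around rule~\cite{McNa59}. No result from these works is
assumed below.

\section{Preliminaries}

There are $n\geq 3$ voters and a set $O=\{o_1,\dots,o_m\}$ of $m\geq 3$
outcomes. Each voter $i$ has a strict linear order $\succ_i$ on $O$ and may
report any such order. Let $0<k<m$. Under \emph{$k$-approval}, a voter
\emph{approves} the first $k$ outcomes of her report and \emph{disapproves} the
rest. The outcome with the fewest disapprovals wins, and ties are resolved by
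an arbitrary fixed order. We number the outcomes in this order, so that a tie
goes to the smallest index. Throughout, we write
\[
d=m-k \qquad\text{and}\qquad q=(n-1)d+1 .
\]

A report matters only through its set $A$ of approved outcomes, which we call a
\emph{ballot}. Every $k$-element subset of $O$ is a ballot, and a voter's
\emph{truthful} ballot consists of her $k$ favourite outcomes. The \emph{option
set} $R(A)$ is the set of outcomes that win for some ballots of the other
voters when voter $i$ casts $A$.

\begin{definition}
Let $A$ be the truthful ballot of voter $i$. A ballot $A'$ is a \emph{worst
case obvious manipulation} if she strictly prefers the worst member of $R(A')$
to the worst member of $R(A)$. It is a \emph{best case obvious manipulation} if
she strictly prefers the best member of $R(A')$ to the best member of $R(A)$.
The rule is \emph{OM} if some preference admits a manipulation of either kind,
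and \emph{NOM} otherwise.
\end{definition}

The definition in~\cite{AzLa21,TrMo20} also asks that $A'$ do strictly better
than $A$ against some ballots of the others. This is automatic: take ballots
that realize the worst member of $R(A)$ for the first kind, or the best member
of $R(A')$ for the second.

\section{Obvious Manipulability of $k$-Approval}

We begin by determining the option sets.

\begin{lemma}\label{lem}
Let $n\geq 3$. List the members of a ballot $A$ in tie-break order, followed by
the block $o_1,\dots,o_m$ repeated indefinitely. Then $R(A)$ is the set of
outcomes that occur among the first $q$ entries.
\end{lemma}

\begin{proof}
Start from the list $o_1,\dots,o_m,o_1,\dots,o_m,\dots$, and let each
disapproval of an outcome delete its leftmost remaining copy. If $o_j$ receives
$v$ disapprovals, its first surviving copy is the one originally in position
$vm+j$. Hence \emph{the first surviving entry is the winner}.

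The deletions of voter $i$ leave the list in the statement. The other voters
delete only $q-1$ entries of this list, so the winner is among its first $q$
entries.

Conversely, suppose that at most $q-1=(n-1)d$ entries of this list precede the
first copy of $x$. No outcome occurs more than twice among them, because $x$
occurs in the block that follows $A$. Put equal entries next to each other and
deal the entries cyclically to the $n-1\geq 2$ other voters. Each voter
receives at most $d$ outcomes, all distinct and different from $x$. Let her
disapprove these, together with enough further outcomes other than $x$ to make
$d$, which is possible as $d\leq m-1$. All entries before the first copy of $x$
are then deleted, and that copy is not. So $x$ wins. \qed
\end{proof}

The characterization now follows by comparing $q$ with $k$.

\begin{theorem}[Aziz and Lam~\cite{AzLa21}]\label{thm}
Let $n,m\geq 3$ and $0<k<m$, and fix any tie-break order. Then $k$-approval is
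OM if and only if $n\leq\frac{m-2}{m-k}$.
\end{theorem}

\begin{proof}
Since $m=k+d$, the inequality $nd\leq m-2$ is equivalent to $q<k$.

Suppose that $q\geq k$. By Lemma~\ref{lem}, $R(A)=A\cup T$ for every ballot
$A$, where $T=\{o_j\in O: j\leq q-k\}$ does not depend on $A$. The best and the
worst of a voter's $k$ favourite outcomes are at least as good, respectively,
as the best and the worst of any $k$ outcomes. Adding the same set $T$ to both
sides preserves both comparisons, so the rule is NOM.

Suppose that $q<k$, and consider the preference
\[
o_k\succ_i o_{k-1}\succ_i\dots\succ_i o_1\succ_i o_{k+1}\succ_i\dots\succ_i o_m .
\]
By Lemma~\ref{lem}, the truthful ballot $\{o_1,\dots,o_k\}$ has option set
$\{o_1,\dots,o_q\}$, while the ballot $\{o_2,\dots,o_{k+1}\}$ has option set
$\{o_2,\dots,o_{q+1}\}$. As $q+1\leq k$, the second ballot improves the worst
case from $o_1$ to $o_2$ and the best case from $o_q$ to $o_{q+1}$. So the rule
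is OM. \qed
\end{proof}

The two remarks below explain the role of the dealing step.

\begin{remark}
The assumption $n\geq 3$ is used once, to give two copies of an outcome to
different voters. It cannot be dropped. Take $n=2$, $m=3$ and $k=1$, so that
$n>\frac{m-2}{m-k}$. A voter with $o_3\succ_i o_1\succ_i o_2$ may obtain $o_2$
if she is truthful, but secures $o_1$ by approving it.
\end{remark}

\begin{remark}\label{rem:exchange}
The proof in~\cite{AzLa21} has the other voters cancel a misreport by moving
their disapprovals in the opposite direction. This is not always directly
possible. Take $n=3$, $m=5$ and $k=3$. If voter $i$ disapproves $\{o_1,o_2\}$
and the others disapprove $\{o_1,o_3\}$ and $\{o_4,o_5\}$, then $o_2$ wins. Now
let $i$ move a disapproval from $o_1$ to $o_3$. The only other voter who
disapproves $o_3$ already disapproves $o_1$, so she cannot make the opposite
move. Lemma~\ref{lem} avoids the difficulty by building the other ballots
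afresh. Here it deals $o_1,o_1,o_4,o_5$ into $\{o_1,o_4\}$ and $\{o_1,o_5\}$,
and $o_2$ wins again.
\end{remark}

\section{Computing and Counting Obvious Manipulations}

This section is not needed for Theorem~\ref{thm}. Aziz and Lam find obvious
manipulations of $k$-approval by a reduction to coalitional manipulation, and
they estimate by sampling how many preferences admit one. Lemma~\ref{lem}
answers both questions explicitly. We keep $n\geq 3$ and the fixed tie-break
order, and assume $q<k$. Let $U=\{o_1,\dots,o_{q+d}\}$.

\begin{corollary}\label{cor}
Let $q<k$. Let $A$ be a voter's truthful ballot, and let $S$ consist of her $q$
favourite members of $U$. She has an obvious manipulation if and only if
$R(A)\neq S$. In that event, disapproving $U\setminus S$ is a worst case
obvious manipulation, and no ballot has a better worst case or best case.
\end{corollary}

\begin{proof}
Every ballot omits $d$ outcomes, so it contains at least $q$ members of $U$. By
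Lemma~\ref{lem}, its option set consists of the first $q$ of them in tie-break
order. Thus every option set is a $q$-element subset of $U$, and disapproving
$U\setminus S$ gives the option set $S$. Any other $q$-element subset of $U$
has a strictly worse worst member than $S$, and no better best member. \qed
\end{proof}

\begin{corollary}
For $q<k$, the proportion of preferences that admit an obvious manipulation is
\[
1-\sum_{j=0}^{d}
\frac{\binom{q+d}{j}\binom{k-q}{d-j}}{\binom{m}{d}\binom{q+d-j}{q}} .
\]
\end{corollary}

\begin{proof}
Draw a preference uniformly at random. Its truthful ballot $A$ omits exactly
$j$ members of $U$ with probability
$\binom{q+d}{j}\binom{k-q}{d-j}/\binom{m}{d}$. Given such an $A$, the set
$R(A)$ is a fixed $q$-element subset of $A\cap U$, and $S$ is a uniformly
random one. They coincide with probability $1/\binom{q+d-j}{q}$. Now apply
Corollary~\ref{cor}. \qed
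\end{proof}

For $(n,m,k)=(3,15,14)$ the formula gives $0.55$, and for $(3,21,19)$ it gives
approximately $0.80$. Both values agree with the estimates
in~\cite[Figures~1 and~2]{AzLa21}.

\section{Conclusion}

With at least three voters and a fixed tie-break order, each option set of
$k$-approval is given by an initial segment of an explicit list. The rule is
NOM exactly when this segment is long enough to contain the ballot, which is
the theorem of Aziz and Lam. The argument relies on every disapproval costing
an outcome the same amount. We leave open whether scoring rules with three or
more distinct scores have option sets that can be described as simply.

\end{document}
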